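# The Worst-Case Lipschitz Constant of the Gradient in Risk-Neutral Bi-level Stochastic Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The expectation functional of a bi-level stochastic linear program with random lower-level right-hand side has a Lipschitz gradient if the density and the support are bounded. We study how large the Lipschitz constant can be, measured in a unit in which it is at most 2 for two-stage programs. It never exceeds the number of dual feasible bases, and this is sharp for every even number of bases from four on. For a follower with a fixed number $s\ge2$ of equations and $N$ nonnegative variables, the worst case has exact order $N^{\lfloor s/2\rfloor}$. For $s$ inequalities and a fixed odd number $m\ge3$ of variables, it has exact order $s^{(m-1)/2}$, and for unrestricted $m$ it is exponential in $s$. The same examples show that an exponentially small relative change of a uniform density can turn a point satisfying the second-order sufficient condition into a strict local maximizer. We also find the exact maximal number of convex pieces of a region of strong stability.

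**Keywords** Bi-level stochastic linear programming · Lipschitz gradients · Lower bounds · Regions of strong stability

**Mathematics Subject Classification** 90C15 · 90C31 · 91A65

## 1 Introduction

We consider optimistic bi-level linear programs in which the leader decides before a random right-hand side is revealed to the follower. If the distribution has a density and finite mean, the leader's expected cost is continuously differentiable [3]. Claus [4] proved that its gradient is Lipschitz continuous if the density and the support are bounded, and deduced a second-order sufficient optimality condition. For earlier regularity results on two-stage programs, see [7]. The constant in [4] contains a combinatorial factor, which is controlled by splitting each region of strong stability into at most $(s+1)^{|\mathcal A^*|}$ cones. Here $s$ is the number of lower-level constraints and $\mathcal A^*$ is the set of dual feasible bases. As the constant governs step sizes and the size of generalized Hessians, we ask how much of this factor is necessary.

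For two-stage programs, no such factor is needed. For bi-level programs, we show that the optimal factor is $|\mathcal A^*|$ whenever this number is even and at least four. We also determine its order in terms of the size of the lower level, both for a fixed number of equations and for inequality systems with a fixed odd number $m\ge 3$ of variables. For even $m$, our bounds differ by a factor of order $s$. In the decomposition theorem, the optimal replacement for $(s+1)^{|\mathcal A^*|}$ is $\binom{s}{\lfloor s/2\rfloor}$.

The closest earlier lower bounds count breakpoints. Murty [6] constructed parametric linear programs with exponentially many of them, and Amenta and Ziegler [1] found the maximal order in fixed dimension; see also [2, 9]. Linear followers with many pieces also underlie the hardness result of [11] for a single leader variable. Our constructions use the deformed products of [1] and the composition of sawtooth functions, as in [12]. Counting breakpoints does not settle the present question, however. A lower bound needs slopes that oscillate with an amplitude comparable to the largest slope over *all* dual feasible bases (Example 3.1). Moreover, for odd $m$ a line can meet of order $s^{(m+1)/2}$ pieces [1], which exceeds the true order of the constant by a factor $s$. We remove this factor by combining integral geometry with a count of essential constraints, an idea from Seidel's backwards analysis [8].

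Section 2 fixes the notation, and Sect. 3 states the main results. Regions of strong stability are treated in Sect. 4, and the extremal programs are built in Sect. 5. The main results are proved in Sect. 6 and applied to the second-order condition in Sect. 7. Section 8 lists what remains open.

## 2 Model and Notation

Let $s\ge2$, let $\hat A\in\mathbb R^{s\times N}$ have rank $s$, and set

$$\varphi(t):=\min_y\Big\{\hat q^\top y: y\in\operatorname*{Argmin}_{y'}\{\hat d^\top y':\hat Ay'=t,\ y'\ge0\}\Big\}.\tag{1}$$

The leader's outcome is $f(x,z):=c^\top x+\varphi(Tx+z)$ with $T\in\mathbb R^{s\times n}$. We call this the *standard form*; it is the setting of [4, Remark 2.1].

In the *inequality form*, the follower solves $\min\{d^\top y:Ay\le t\}$ and the leader pays $q^\top y$, where $A\in\mathbb R^{s\times m}$ has rank $m$ and $1\le m<s$. This is the case $\hat A=(A,-A,I_s)$, $\hat d=(d,-d,0)$, $\hat q=(q,-q,0)$ of (1).

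We always assume that $\varphi$ is finite somewhere. It is then finite and Lipschitz continuous on the cone $\mathcal C:=\hat A\mathbb R^N_+$ [3, 4]. Let $\mathcal A^*$ be the set of bases $\hat A_B$ with nonnegative reduced costs for $\hat d$, and put

$$D:=\{\hat q_B^\top\hat A_B^{-1}T:\hat A_B\in\mathcal A^*\},\qquad M:=\max_{\Delta\in D}\|\Delta\|.$$

All norms are Euclidean or induced by Euclidean norms. The region of strong stability of $\hat A_B\in\mathcal A^*$ is

$$\mathcal S(\hat A_B):=\{(x,z):\hat A_B^{-1}(Tx+z)\ge0,\ \hat q_B^\top\hat A_B^{-1}(Tx+z)=\varphi(Tx+z)\}.$$

An *instance* consists of such a program and a random vector $Z$ with a density $\rho\le\alpha$ that is supported in a ball of radius $r$. We require that the convex set $F_Z:=\{x:Tx+\operatorname{supp}\rho\subseteq\mathcal C\}$ has interior points. The expectation functional is $Q(x):=\mathbb E[f(x,Z)]$.

By [4, Theorem 3.1 and its proof], $\nabla Q$ is Lipschitz continuous on $\operatorname{int}F_Z$, and its least Lipschitz constant $L$ satisfies

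$$L\le4K|D|\cdot\alpha\operatorname{diam}(\operatorname{supp}\rho)^{s-1}\|T\|M.$$

Here $K$ counts polyhedra that cover the boundaries of certain unions of regions. Accordingly, we measure $L$ in the unit

$$L_0:=\alpha\,\omega_{s-1}r^{s-1}\|T\|M,$$

where $\omega_j$ is the volume of the unit ball in $\mathbb R^j$. Let $\Lambda(s,N)$ be the least number $\lambda$ such that $L\le\lambda L_0$ for all instances in standard form with $\hat A\in\mathbb R^{s\times N}$ and arbitrary $n$. Define $\Lambda_\le(s,m)$ in the same way for the inequality form.

We use the upper bound theorem [5]. A polyhedron given by $a$ inequalities in a space of dimension $b$, with $1\le b<a$, has at most

$$U(a,b):=\binom{a-\lceil b/2\rceil}{\lfloor b/2\rfloor}+\binom{a-\lfloor b/2\rfloor-1}{\lceil b/2\rceil-1}$$

vertices. For $b\ge2$, polars of cyclic polytopes attain this number. The bound includes unbounded polyhedra. Indeed, a pointed polyhedron that is not a translated cone can be written as $\{u\in\mathbb R^a_+:Gu=e_1\}$. For large $\kappa$, the projective map $u\mapsto u/(1+\kappa\sum_iu_i)$ sends it onto a relatively open part of the polytope obtained by adding $\kappa$ to each entry of the first row of $G$.

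With $\Phi:=(1+\sqrt5)/2$, the Fibonacci bound $\sum_j\binom{a-j}{j}\le\Phi^a$ gives the second of the estimates

$$U(a,b)\le2\binom a{\lfloor b/2\rfloor},\qquad U(a,b)\le2\Phi^a.\tag{2}$$

## 3 Main Results

An outcome with many oscillations need not produce a large ratio $L/L_0$.

**Example 3.1** Let $p$ be even. The follower minimizes $y_1+y_2$ subject to $y_1\ge jx-z_j$ for even $j$ and $y_2\ge jx-z_j$ for odd $j$, where $0\le j\le p$. The leader pays $y_1-y_2$. For $z_j=j^2/2$, this is a sawtooth on $[0,p]$ with $p$ pieces of slope $\pm1$. However, any even row and any odd row form a dual feasible basis, so $M=p-1$. For every $z$, the upward jumps of the slope add up to at most $p\le2M$, and so do the downward jumps. Lemma 6.1 below gives $L\le2L_0$.

Our first result is the optimal bound in terms of the number of bases.

**Theorem 3.1** *Every instance satisfies $L\le|\mathcal A^*|L_0$. For every $s\ge2$ and every even $R\ge4$, the supremum of $L/L_0$ over instances in standard form with $s$ rows and $|\mathcal A^*|=R$ equals $R$. In the two-stage case $\hat q=\hat d$, we have $L\le2L_0$.*

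The next two results express the worst case through the size of the lower level.

**Theorem 3.2** *Let $s\ge2$, $N>2s$ and $k=\lfloor s/2\rfloor$. Then*

$$\Big(\frac Nk-2\Big)^k\le\Lambda(s,N)\le U(N,s)\le2\Big(\frac{eN}k\Big)^k.$$

*In particular, $\Lambda(s,N)=\Theta(N^{\lfloor s/2\rfloor})$ for fixed $s$.*

**Theorem 3.3** *Let $m\ge3$, $s\ge2m$ and $k=\lfloor(m-1)/2\rfloor$. Then*

$$\Big(\frac{s-m}k-1\Big)^k\le\Lambda_\le(s,m)\le\sqrt{8\pi(m+1)}\;U(s,m).$$

*In particular, $\Lambda_\le(s,m)=\Theta(s^{(m-1)/2})$ for fixed odd $m\ge 3$. Moreover, for every $s\ge3$,*

$$2^{\lfloor(s-1)/2\rfloor}\le\max_m\Lambda_\le(s,m)\le2\Phi^s.$$

All lower bounds use one leader variable, $T=e_1$, and a follower whose optimal solution is always unique. The proofs are given in Sect. 6.

## 4 On the Structure of Regions of Strong Stability

A *simplicial complex* on a finite set is a nonempty family of subsets that is closed under taking subsets.

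**Theorem 4.1** *For every $\hat A_B\in\mathcal A^*$, there is a simplicial complex $\mathcal K$ on $B$ such that*

$$\mathcal S(\hat A_B)=\{(x,z):\ y_B:=\hat A_B^{-1}(Tx+z)\ge0,\ \operatorname{supp}y_B\in\mathcal K\}.\tag{3}$$

*Every simplicial complex on $s$ elements occurs in standard form. Furthermore:*

1. *A region with nonempty interior is a single polyhedral cone.*
2. *Every region is a union of at most $\binom s{\lfloor s/2\rfloor}$ polyhedral cones. Some region in standard form is not a union of fewer convex sets.*
3. *In inequality form with $m\le s-2$, both statements of part 2 hold with the number $U(s,s-m)$.*

We first record a version of the basis decomposition theorem of Walkup and Wets [13].

**Lemma 4.1**

*(a) For small $\varepsilon>0$ and all $t\in\mathcal C$, the minimizers in (1) are exactly the minimizers of $(\hat d+\varepsilon\hat q)^\top y$ over $\{y\ge0:\hat Ay=t\}$.*

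*(b) The cone $\mathcal C$ is covered by cones $\hat A_B\mathbb R^s_+$ with $\hat A_B\in\mathcal A^*$, on each of which $\varphi(t)=\hat q_B^\top\hat A_B^{-1}t$. If $N>s$, at most $U(N,s)$ cones are needed.*

*(c) In inequality form, there is $w\in\mathbb R^m$ such that $\min\{w^\top y:Ay\le t\}$ has a unique solution $y(t)$ for each $t\in\mathcal C$, and $\varphi(t)=q^\top y(t)$. The cells*

$$C_J:=\{t:AA_J^{-1}t_J\le t\},$$

*indexed by the sets $J$ of $m$ independent rows with $-A_J^{-\top}w>0$, cover $\mathcal C$ and have disjoint interiors. There are at most $U(s,s-m)$ cells, and $y(t)=A_J^{-1}t_J$ on $C_J$.*

*Proof* In either form, the cone of feasible directions at a feasible point depends only on the active inequalities. Hence only finitely many such cones occur as $t$ varies. Fix finitely many generators for each. A point is optimal for a linear or lexicographic cost if and only if that cost is nonnegative on the generators of its cone. For small $\varepsilon$, the sign of $\hat d+\varepsilon\hat q$ on each generator equals the lexicographic sign of $(\hat d,\hat q)$. This proves (a), and its analogue for $d+\varepsilon q$.

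The recession cone of the feasible sets is pointed, and the combined cost is nonnegative on it. Add to the combined cost a small generic vector from the interior of the dual of this cone, and call the result $w$. The linear program with cost $w$ is then solvable for all $t\in\mathcal C$. Its solutions are lexicographically optimal, because negative signs on generators are preserved. By genericity, no basis has a zero nonbasic reduced cost or, in inequality form, a zero multiplier. Thus solutions are unique, and distinct dual feasible bases give distinct vertices of the dual polyhedron.

In standard form, the dual polyhedron has $N$ inequalities in dimension $s$. A basis that is dual feasible for $w$ lies in $\mathcal A^*$, because its basic solution is nondegenerate and $\hat d$-optimal in the interior of its cone. This gives (b).

In inequality form, the dual polyhedron is $\{u\ge0:A^\top u=-w\}$, which has $s$ inequalities in dimension $s-m$. For $t\in\operatorname{int}C_J$, the rows active at $y(t)$ are exactly those in $J$, so the interiors are disjoint. This gives (c). □

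*Proof (Proof of Theorem 4.1)* For a vertex $\pi$ of the pointed polyhedron $\Pi:=\{\pi:\hat A^\top\pi\le\hat d+\varepsilon\hat q\}$, let $I_\pi$ be its set of active inequalities. By Lemma 4.1(a) and complementary slackness, a feasible $y$ is a minimizer in (1) if and only if $\operatorname{supp}y\subseteq I_\pi$ for some vertex $\pi$. Hence (3) holds for the complex generated by the sets $B\cap I_\pi$.

Each maximal member of $\mathcal K$ contributes one polyhedral cone to (3). Choose for each maximal member a point whose vector $y_B$ has exactly that support. The midpoint of any two of these points lies outside the region. So the least number of convex sets with union $\mathcal S(\hat A_B)$ is the number of maximal members of $\mathcal K$.

If the region has interior points, then $B\in\mathcal K$, which proves part 1. By Sperner's theorem [10], at most $\binom s{\lfloor s/2\rfloor}$ subsets of $B$ are pairwise incomparable. In inequality form, $\Pi=\{\pi\le0:A^\top\pi=d+\varepsilon q\}$ has at most $U(s,s-m)$ vertices. This proves the upper bounds in parts 2 and 3.

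Given a complex $\mathcal K$ on $\{1,\dots,s\}$, let $\hat A$ consist of $I_s$ and the incidence vectors of all sets not in $\mathcal K$. Put $\hat d=0$, and let $\hat q$ be $0$ on the columns of $I_s$ and $-1$ on the others. The feasible sets are bounded. For $t\ge0$, we have $\varphi(t)=0$ exactly when none of the other columns can be used, that is, when $\operatorname{supp}t\in\mathcal K$. Thus $\mathcal S(I_s)$ realizes $\mathcal K$. Taking all sets of size at most $\lfloor s/2\rfloor$ completes part 2.

For part 3, write a polytope of dimension $s-m$ with $s$ facets and $U(s,s-m)$ vertices as $\{u\ge0:A^\top u=-q\}$, and put $d=0$. By duality, $\varphi(t)$ is the maximum of $-u^\top t$ over its vertices. For $t\ge0$, this vanishes exactly when some vertex is zero on $\operatorname{supp}t$. The maximal members of the complex of the slack basis are therefore the zero sets of the vertices, which are pairwise incomparable. □

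## 5 Properties of Chained Lower-Level Problems

Call a basis *strict* if all its nonbasic reduced costs are positive or, in inequality form, if all its multipliers are positive. A feasible strict basis yields the unique optimal solution.

**Definition 5.1** Let $p\ge2$ be even and $0<\theta\le1$. A *$(p,\theta)$-stage* consists of a linear program with variable right-hand side $t$, a linear output functional and two vectors $a,b$, with the following properties. We write $\psi(t)$ for the output at the optimal solution.

- **(S1)** For every $t$, some strict basis is feasible.
- **(S2)** $|\psi(t+\tau a)-\psi(t)|\le|\tau|$ for all $t$ and $\tau$.
- **(S3)** On $[0,p]$, the function $u\mapsto\psi(b+ua)$ equals $\theta$ at even integers and $0$ at odd integers. For all other $u\in[0,p]$, $\psi$ is affine near $b+ua$.

Property (S2) concerns all right-hand sides, which is what Example 3.1 lacks.

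**Lemma 5.1** *The following stages exist:*

*(a) a $(p,1)$-stage in standard form with $2$ rows, $p$ columns and $p$ strict bases, for every even $p\ge4$;*

*(b) a $(2,1)$-stage in inequality form with one variable and two rows;*

*(c) a $(p,\theta)$-stage in inequality form with two variables and $p+1$ rows, for every even $p\ge2$ and every $\theta\in(0,1)$.*

*Proof* (a) Put $l=p/2-1$. For each integer $j$ with $|j|\le l$, take the column $(j,1)^\top$ with cost $j^2$. Its output weight is $0$ if $j-l$ is even and $1$ otherwise. Add the column $(0,-1)^\top$, indexed by $*$, with cost $l^2$ and output weight $l$.

The basis $\{j,j+1\}$ has reduced costs $(i-j)(i-j-1)$ for column $i$ and $l^2-j(j+1)$ for column $*$. The basis $\{\pm l,*\}$ has reduced costs $(i\mp l)^2$. These $p$ bases are strict, and their cones cover the plane. On the cone of $\{j,j+1\}$ we have $\partial_1\psi=\pm1$, and on that of $\{\pm l,*\}$ we have $\psi(t)=\pm t_1-lt_2$. So (S2) and (S3) hold with $a=e_1$ and $b=(-p/2,1)^\top$.

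(b) Minimize $y$ subject to $-y\le t_1$ and $-y\le t_2$, with output $y$. For $b=-a=(1,-1)^\top$, we obtain $\psi(b+ua)=|u-1|$, and (S1)–(S3) follow.

(c) Put $\gamma=(1+\theta)/(1-\theta)$. Minimize $\eta$ over $(\xi,\eta)$, with output $\xi$, subject to

$$\ell_j(u,\xi):=\gamma^j\big(u-(-1)^j\xi\big)+\beta_j\le\eta,\qquad j=0,\dots,p.$$

This is the system for the right-hand side $b+ua$ with $a_j=-\gamma^j$ and $b_j=-\beta_j$. The numbers $\beta_j$ are chosen below.

The program is feasible for every right-hand side. Its dual feasible bases are the pairs of an even row $i$ and an odd row $j$, and all of them are strict. For such a basis, the derivative of $\xi$ in direction $a$ is $(\gamma^i-\gamma^j)/(\gamma^i+\gamma^j)\in(-1,1)$. This gives (S1) and (S2).

Let $\xi(u)$ be the piecewise affine interpolant of the values prescribed in (S3). On $[i,i+1]$,

$$\frac{d}{du}(\ell_{j+1}-\ell_j)(u,\xi(u))=\gamma^j(\gamma-1)\big(1-(-1)^{i+j}\big).$$

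We can therefore choose the $\beta_j$ successively so that $(\ell_{j+1}-\ell_j)(u,\xi(u))$ vanishes on $[j,j+1]$. This function is then negative for $u<j$ and positive for $u>j+1$. Hence, for $i<u<i+1$, the maximum of the $\ell_j(u,\xi(u))$ is attained exactly at $j=i$ and $j=i+1$. These two rows form a strict basis that stays feasible near $b+ua$, which proves (S3). □

We now feed the output of each stage into the next one. Let $B_\varrho$ be the closed ball of radius $\varrho$ about the origin of $\mathbb R^{s-1}$.

**Proposition 5.1** *Let $(p,\theta)$ be as in one of the cases of Lemma 5.1. Let $k\ge1$, $P=p^k$ and $\varrho>0$. According to the case, assume that*

*(a) $s\ge2k$ and $N\ge kp+s-2k$;*

*(b) $m=k+1$ and $s\ge2k+1$;*

*(c) $m\ge2k+1$ and $s\ge kp+m-k$.*

*Then there is a program of the corresponding form and size with $n=1$, $c=0$, $T=e_1$ and $M\le P\theta^{-k}$ that has the following property. For some $t^0\in\mathbb R^s$ and $0<\tau_1<\dots<\tau_P<p$, the function $\varphi$ is finite and affine near each disc $t^0+(\{\tau_j\}\times B_\varrho)$, and*

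$$\varphi(t^0+\tau_je_1)=p/2,\qquad\partial_1\varphi(t^0+\tau_je_1)=(-1)^jP.\tag{4}$$

*In case (a), $|\mathcal A^*|=P$.*

*Proof* Take $k$ copies of the stage. Give copy $i$ the right-hand side $t^{(i)}+u_ia$, where $t^{(i)}$ is its block of $t$ and $u_{i+1}$ is $p/\theta$ times the output of copy $i$. The leader pays $u_{k+1}$.

In cases (b) and (c), $u_1$ is an additional variable. It forms a block number $0$ with the single row $u_1\le t_1$ and cost $-u_1$. In case (a), we omit the term $u_1a$. Since $a=e_1$ there, adding $\tau e_1$ to $t$ has the effect of an input $u_1=\tau$.

The constraint matrix is block triangular. Let the follower minimize the sum of the block costs, where block $i$ has weight $\varepsilon^i$. Choose a strict basis in each block, and solve for the dual variables from the last block to the first. The reduced costs or multipliers in block $i$ are $\varepsilon^i$ times those of that block alone, up to $O(\varepsilon^{i+1})$. For small $\varepsilon$, all of these finitely many product bases are therefore strict.

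By (S1), solving the blocks in order gives a feasible product basis for every $t$. So this procedure yields the follower's unique solution. By (S2), $\varphi$ is Lipschitz continuous in $t_1$ with constant $(p/\theta)^k$.

Let $t^0$ have the blocks $t^{(i)}=b$, and first entry $0$ in cases (b) and (c). At $t^0+\tau e_1$ with $\tau\in[0,p]$, we have $u_1=\tau$ and $u_{i+1}=\zeta(u_i)$. Here $\zeta$ maps each interval $[j,j+1]$ affinely onto $[0,p]$, and $\zeta(0)=\zeta(p)=p$. The $k$-th iterate of $\zeta$ thus maps $P$ consecutive intervals onto $[0,p]$, with slopes $-P,P,-P,\dots$

Let $\tau_j$ be the midpoints of these intervals. At $\tau=\tau_j$, none of $u_1,\dots,u_k$ is an integer, since otherwise $u_{k+1}\in\{0,p\}$. By (S3), $\varphi$ is affine near $t^0+\tau_je_1$, and (4) holds.

To reach the prescribed size in standard form, add rows $y_i=t_i$ with new variables, and zero columns with positive follower cost. In inequality form, add rows $y_i\le t_i$ with new variables of follower cost $-1$, and rows $0\le t_i$. The new variables cost the leader nothing, and the new entries of $t^0$ are $1$.

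Next, multiply rows $2,\dots,s$ of the lower-level matrix, and the same entries of $t^0$, by a large positive number. This stretches the neighborhoods on which $\varphi$ is affine until they contain the discs. It changes neither (4) nor the Lipschitz constant in $t_1$.

Finally, let $\hat A_B\in\mathcal A^*$ be arbitrary. On the full-dimensional cone $\hat A_B\mathbb R^s_+$, its basic solution is optimal for the follower and hence gives the unique solution. Thus $\hat q_B^\top\hat A_B^{-1}e_1$ is a value of $\partial_1\varphi$, and $M\le P\theta^{-k}$. In case (a), comparing supports at an interior point of this cone shows that $B$ is one of the $P$ product bases. □

**Lemma 5.2** *For the program of Proposition 5.1, let $Z=t^0+(Z_1,Z')$ with independent $Z_1$ and $Z'$. Let $Z'$ be uniform on an origin-symmetric convex body in $B_\varrho$. Let the density of $Z_1$ equal $\rho_j$ on $(\tau_j,\tau_{j+1})$ for $1\le j<P$, and $0$ elsewhere. Then $0\in\operatorname{int}F_Z$, and for $x$ near $0$,*

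$$Q'(x)=2Px\sum_{j=1}^{P-1}(-1)^{j+1}\rho_j.\tag{5}$$

*Proof* The discs lie in the convex set $\operatorname{int}\mathcal C$, which gives the first claim. Put $G(\tau):=\mathbb E[\varphi(t^0+(\tau,Z'))]$. Since $\mathbb E[Z']=0$, (4) yields $G(\tau_j+x)=p/2+(-1)^jPx$ for small $|x|$. Differentiating $Q(x)=\sum_j\rho_j\int_{\tau_j+x}^{\tau_{j+1}+x}G(\tau)\,d\tau$ gives (5). □

## 6 Proof of the Main Results

The upper bounds rest on two lemmas. Fix a unit vector $h\in\mathbb R^n$ with $v:=Th\ne0$. For $t'\in v^\perp$, the function $g_{t'}(\tau):=\varphi(t'+\tau v)$ is piecewise affine on its domain, which is an interval. By Lemma 4.1(b), its slopes lie in $[-M,M]$. For a ball $\mathbb B\subset\mathbb R^s$, let $V^+(t',\mathbb B)$ and $V^-(t',\mathbb B)$ be the total sizes of the upward and downward jumps of $g_{t'}'$ at points with $t'+\tau v\in\mathbb B$.

**Lemma 6.1** *Suppose that, for all such $h$, all $\varrho>0$ and all balls $\mathbb B$ of radius $\varrho$,*

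$$\int_{v^\perp}V^\pm(t',\mathbb B)\,dt'\le\Gamma M\omega_{s-1}\varrho^{s-1}.\tag{6}$$

*Then $L\le\Gamma L_0$. In particular, this holds if $V^\pm\le\Gamma M$ on every line.*

*Proof* Let $x\in\operatorname{int}F_Z$, and let $\delta>0$ be small. By dominated convergence and Fubini's theorem,

$$\big(\nabla Q(x+\delta h)-\nabla Q(x)\big)h=\|v\|\int_{v^\perp}\!\int\big(g_{t'}'(\tau+\delta)-g_{t'}'(\tau)\big)\rho(t'+\tau v-Tx)\,d\tau\,dt'.$$

Each jump of $g_{t'}'$ contributes for an interval of values $\tau$ of length $\delta$. Only jumps in a ball of radius $r+\delta\|v\|$ contribute at all. Hence the absolute value of the right side is at most

$$\delta\alpha\|v\|\Gamma M\omega_{s-1}(r+\delta\|v\|)^{s-1}.$$

The right Dini derivatives of the continuous function $\delta\mapsto\nabla Q(x+\delta h)h$ therefore lie in $[-\Gamma L_0,\Gamma L_0]$. This is trivially true if $Th=0$. Thus both functions $\frac12\Gamma L_0\|x\|^2\pm Q(x)$ are convex on $\operatorname{int}F_Z$. The Hessians of the mollifications of $Q$ then have norm at most $\Gamma L_0$, and the claim follows in the limit. □

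**Lemma 6.2** *In inequality form, (6) holds with $\Gamma=\sqrt{8\pi(m+1)}\,U(s,m)$.*

*Proof* We use Lemma 4.1(c). A *wall* is an intersection $W=C_J\cap C_{J'}$ of dimension $s-1$, and $\nu_W$ denotes a unit normal of $W$. As the cells have disjoint interiors, distinct walls meet in dimension at most $s-2$. Write $\mathcal H$ for the $(s-1)$-dimensional Hausdorff measure, and set

$$\chi_i:=\sum_W|\nu_W^\top e_i|\,\mathcal H(W\cap\mathbb B),\qquad i=1,\dots,s.$$

On almost every line in direction $v$, all jumps occur on walls. Each jump has size at most $2M$. Hence

$$\int_{v^\perp}V^\pm(t',\mathbb B)\,dt'\le2M\sum_W\frac{|\nu_W^\top v|}{\|v\|}\mathcal H(W\cap\mathbb B)\le2M\sum_i\frac{|v_i|}{\|v\|}\chi_i\le2M\|\chi\|.\tag{7}$$

The number $\chi_i$ is the integral, over all lines in direction $e_i$, of the number of walls crossed inside $\mathbb B$. For almost every such line, the crossings are transversal, distinct and interior to $\mathbb B$. Fix such a line.

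*The line has at most $U(s,m)$ crossings.* The polyhedron $Y_i:=\{y:A_jy\le t_j\ \forall j\ne i\}$ is the same for all points $t$ of the line. Let $t$ be a crossing with $W=C_J\cap C_{J'}$. The linear maps $z\mapsto A_J^{-1}z_J$ and $z\mapsto A_{J'}^{-1}z_{J'}$ are different, but they agree on $W$. As $e_i\notin\operatorname{span}W$, they differ at $e_i$. In particular, $i\in J\cup J'$, and so $A_iy(t)=t_i$.

Suppose that $y(t)$ is not a vertex of $Y_i$. Then some $\eta\ne0$ satisfies $A_j\eta=0$ for all $j\in(J\cup J')\setminus\{i\}$. Since $A_J$ and $A_{J'}$ are regular, we get $i\in J\cap J'$ and may assume $A_i\eta=1$. Both maps then send $e_i$ to $\eta$, a contradiction. So $y(t)$ is a vertex of $Y_i$. Different crossings give different vertices because $A_iy(t)=t_i$, and $Y_i$ has at most $U(s,m)$ vertices.

*A line with a crossing enters $\mathbb B$ where row $i$ is essential.* Call row $i$ *essential* at $t\in\mathbb R^s$ if deleting it strictly lowers $\inf\{w^\top y:Ay\le t\}$, where $\inf\emptyset=+\infty$. At most $m+1$ rows are essential at any point. Indeed, for $t\in C_J$ all essential rows belong to $J$. For $t\notin\mathcal C$, Helly's theorem gives an infeasible subsystem of at most $m+1$ rows, and it contains all essential rows.

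Now let $t$ be a crossing, and let $t^-$ be the point of the line in $\mathbb B$ with the least $i$-th coordinate. The feasible set for $t^-$ is contained in that for $t$, and it excludes the unique minimizer $y(t)$. So the optimal value at $t^-$ exceeds $w^\top y(t)$. As $y(t)\in Y_i$, row $i$ is essential at $t^-$.

Let $E_i\subseteq\operatorname{bd}\mathbb B$ be the set where row $i$ is essential. Let $\nu$ be the outer unit normal of $\mathbb B$, and put $S:=\mathcal H(\operatorname{bd}\mathbb B)=s\omega_s\varrho^{s-1}$. The two claims and the Cauchy–Schwarz inequality give

$$\chi_i\le U(s,m)\int_{E_i}|\nu_i|\,d\mathcal H\le U(s,m)\sqrt{\mathcal H(E_i)\,S/s}.$$

Since $\sum_i\mathcal H(E_i)\le(m+1)S$, we obtain $\|\chi\|\le U(s,m)\sqrt{(m+1)s}\,\omega_s\varrho^{s-1}$. Finally,

$$\frac{\omega_s}{\omega_{s-1}}=\int_{-\pi/2}^{\pi/2}\cos^s\beta\,d\beta\le\int_{\mathbb R}e^{-s\beta^2/2}\,d\beta=\sqrt{2\pi/s}.$$

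Inserting both estimates into (7) completes the proof. □

*Proof (Proof of Theorems 3.1–3.3)* Suppose that $\mathcal C$ is covered by $R$ convex cones on which $\varphi$ is linear. Then each $g_{t'}$ has at most $R$ pieces. Its sequence of slopes has at most $R/2$ maximal increasing runs with two or more terms, and each run rises by at most $2M$. The same holds for decreasing runs. So $V^\pm\le RM$, and Lemma 6.1 gives $L\le RL_0$.

By Lemma 4.1, we may take $R=|\mathcal A^*|$, or $R=U(N,s)$, or, in inequality form, $R=U(s,s-m)$. If $\hat q=\hat d$, then $\varphi$ is convex and $V^\pm\le2M$. Together with Lemma 6.2 and (2), this proves all upper bounds.

For the lower bounds, apply Lemma 5.2 with $Z'$ uniform on $B_\varrho$, with $\rho_j=0$ for even $j$ and with a common value $\rho_j=\alpha_1$ for odd $j$. By (5), $L\ge\alpha_1P^2$. We may take $\alpha=\alpha_1/(\omega_{s-1}\varrho^{s-1})$ and $r=(\varrho^2+p^2)^{1/2}$. Therefore

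$$\frac L{L_0}\ge p^k\theta^k\Big(1+\frac{p^2}{\varrho^2}\Big)^{-(s-1)/2}.$$

The right side tends to $p^k$ as $\varrho\to\infty$ and, in case (c), $\theta\uparrow1$. It remains to choose the parameters in Proposition 5.1.

- For Theorem 3.1, use case (a) with $k=1$ and $p=R$.
- For Theorem 3.2, use case (a) with the largest even $p\le(N-1)/k$. Then $p\ge\max\{4,N/k-2\}$.
- For the first part of Theorem 3.3, use case (c) with the largest even $p\le(s-m)/k+1$. Then $p\ge\max\{2,(s-m)/k-1\}$.
- For the second part of Theorem 3.3, use case (b) with $k=\lfloor(s-1)/2\rfloor$. □

**Remark 6.1** The estimates that hold line by line involve only lines meeting the translated support. By the isodiametric inequality, the upper bounds in Theorems 3.1 and 3.2 therefore remain valid with $r$ replaced by half the diameter of the support.

## 7 Sensitivity of the Second-Order Sufficient Condition

The extremal densities above oscillate. This is unavoidable, since

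$$\|\nabla Q(x)-\nabla Q(x')\|\le M\|\rho(\cdot-Tx)-\rho(\cdot-Tx')\|_{L^1}.$$

The worst-case constant nevertheless matters for simple densities, because it determines how accurately they must be known.

By [4, Theorem 7.1], a KKT point $\bar x$ of $Q$ on a polyhedron $X\subseteq\operatorname{int}F_Z$ is a strict local minimizer of order two if all matrices in Clarke's generalized Hessian $\partial^2Q(\bar x)$ are positive definite. This definiteness survives small changes of the density.

**Proposition 7.1** *Given an instance, let $\tilde\rho$ be a density supported in the same ball with $|\tilde\rho-\rho|\le\varepsilon\alpha$. Let $\tilde Q$ be its expectation functional, and let $\bar x$ be interior to the domains of $Q$ and $\tilde Q$. If all eigenvalues of all matrices in $\partial^2Q(\bar x)$ exceed $2\varepsilon|\mathcal A^*|L_0$, then all matrices in $\partial^2\tilde Q(\bar x)$ are positive definite.*

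*Proof* Apply Theorem 3.1 to the normalized positive and negative parts of $\tilde\rho-\rho$. This shows that $\nabla(\tilde Q-Q)$ is Lipschitz continuous near $\bar x$ with constant $2\varepsilon|\mathcal A^*|L_0$. As $\partial^2Q$ is upper semicontinuous with compact values, $Q$ is strongly convex near $\bar x$ with a larger modulus. Hence $\tilde Q$ is strongly convex near $\bar x$. □

For two-stage programs, any relative error $\varepsilon<1$ preserves definiteness, because $\tilde\rho\ge(1-\varepsilon)\rho$ makes $\tilde Q-(1-\varepsilon)Q$ convex. For bi-level programs, the tolerance can be exponentially small.

**Theorem 7.1** *For every $k\ge4$, there are a program in inequality form with $n=1$, $m=k+1$ and $s=2k+1$, a uniform density $\rho$ on a box, and a density $\tilde\rho$ with*

$$|\tilde\rho-\rho|\le2^{3-k}\rho,$$

*such that $Q$ and $\tilde Q$ are quadratic near $0$ and*

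$$Q'(0)=\tilde Q'(0)=0,\qquad\tilde Q''(0)\le-Q''(0)<0.$$

*Proof* Use case (b) of Proposition 5.1, so that $P=2^k$, and let $Z'$ be uniform on a cube centered at the origin and contained in $B_\varrho$. For $\rho$, give all $\rho_j$ the same value $\alpha_1$. Then (5) yields $Q'(x)=2P\alpha_1x$.

For $\tilde\rho$, multiply $\rho_j$ by $1-4/P$ for odd $j$, and renormalize. The normalizing factor $\kappa$ lies in $[1,(1-4/P)^{-1}]$, so $|\tilde\rho-\rho|\le8\rho/P$. By (5),

$$\tilde Q'(x)=2P\kappa\alpha_1\Big[\frac P2\Big(1-\frac4P\Big)-\Big(\frac P2-1\Big)\Big]x=-\kappa Q'(x)$$

near $0$. □

**Remark 7.1** The same computation applies in case (a) with $P\ge8$ and $Z'$ uniform on $B_\varrho$. There $|\mathcal A^*|=M=P$, and $Q''(0)/L_0\to2$ as $\varrho\to\infty$. In this limit, Proposition 7.1 preserves definiteness for $\varepsilon<1/P$, while $\varepsilon=8/P$ can reverse the sign. The threshold in Proposition 7.1 is thus optimal up to an absolute constant.

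## 8 Conclusions

Under the assumptions of [4], the Lipschitz constant of the gradient must depend on the combinatorial size of the lower level, in contrast to the two-stage case. We have found its exact worst-case order for a fixed number of equations, and for inequality systems with a fixed odd number $m\ge3$ of variables. The same examples limit the stability of the second-order condition under errors in the density. The regions of strong stability, on the other hand, are much simpler than the known decomposition suggests.

Two gaps remain in inequality form. For fixed even $m\ge4$, we only know that the order lies between $s^{m/2-1}$ and $s^{m/2}$. For unrestricted $m$, the base of the exponential growth lies between $\sqrt2$ and the golden ratio. Our examples also use large matrix entries, and we have not determined the worst case under a bound on the condition numbers of the bases.
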